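# An Approximate Separation Principle for Worst-case Control of Linear Systems with Symmetric Convex Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study worst-case control of a partially observed linear time-varying system with $n$ states. The model is known, the disturbance and noise at each time lie in a compact, convex and symmetric set, and the criterion is a terminal cost or the maximum of stage costs. The exact information state is a convex set whose description can grow without bound. We prove that it can be replaced by one vector, the estimate of a Kalman filter with suitably chosen covariances. For arbitrary stage costs and action constraints, and for every horizon, the dynamic program (DP) over this estimate has a value no greater than the optimal cost under uncertainty sets enlarged by the factor $8(2n+1)^2$. When the stage costs are norms and the actions are unconstrained, a linear-quadratic-Gaussian (LQG) controller is within a factor $(4n+2)^4$ of the best nonlinear strategy. The weights come from a fixed-point argument, and we do not give an efficient algorithm for them. Finally, we show that our notion of approximation forces a factor polynomial in $n$ on linear summaries of fixed dimension and on arbitrary summaries with polynomially many bits.

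## I. Introduction

An agent who steers a system from noisy measurements needs a summary of past data on which to base each action. For linear systems, the size of this summary depends on how the uncertainty is described. (1) Stochastic control: If the disturbances are independent and Gaussian, the Kalman estimate is sufficient. The problem separates into a filter, which does not depend on the cost, and a perfectly observed control problem of the same dimension. (2) Non-stochastic control: If each disturbance is only known to lie in a given set, the standard sufficient summary is the *conditional range*, i.e., the set of states that agree with the data [1], [2]. The DP then runs over a space of sets, and the number of parameters needed to describe one set can grow with time.

Dave, Venkatesh and Malikopoulos [3] addressed this difficulty for finite systems by adapting *approximate information states* from stochastic control [4]. Their approach was later extended to discounted problems [5]. The loss bound in [3] adds up Hausdorff errors over the horizon, weighted by Lipschitz constants. The construction proposed there for partial observations is computed from the exact conditional range, and its values are subsets of a grid. It is natural to ask for a summary as small as the state itself, with a loss that does not grow with time.

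For linear systems, such summaries are classical when the total energy of the disturbances is bounded or penalized [6]. Under separate bounds at each time, ellipsoidal and zonotopic filters enclose the conditional range [7]–[9], but an enclosure does not show that the resulting controller is nearly optimal. The separation structure in [10] retains the whole range. Optimal linear controllers can require additional dynamics even with state feedback [11], and nonlinear controllers can be strictly better [12]. Guarantees for linear rules are available for scalar perfectly observed problems [13], certain two-stage problems [14] and static estimation [15]. We are not aware of a separation principle for general time-varying systems whose loss depends only on the state dimension.

We consider known linear systems with compact, convex and symmetric uncertainty sets, under a terminal or maximum stage cost. We measure approximation by a *distortion*, which is a factor of enlargement of the uncertainty sets (Definition 1 and Theorem 1). Our contributions are as follows.

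1. For suitable covariances, the Kalman estimate is an approximate information state with distortion at most $8(2n+1)^2$ (Theorem 2). One filter serves all stage costs and action sets, including nonconvex ones. For horizon $T\ge2$, its distortion is also $O(n\log T)$.
2. For norm costs and unconstrained actions, some LQG controller is within a factor $(4n+2)^4$ of the optimum over all strategies (Theorem 3). Its filter does not depend on the costs, and its regulator does not depend on the uncertainty.
3. There is a linear approximate information state with dimension $O(n\log T)$ and distortion $O(\sqrt n\log T)$ (Theorem 4).
4. We prove lower bounds (Theorem 5). In particular, for linear summaries whose dimension is at least $n$ and independent of $T$, the best distortion that holds for all horizons lies between $n/2$ and $8(2n+1)^2$.

The proof of Theorem 2 uses two earlier ideas. Lemma 1 is a time-varying form of the Hankel argument of Boyd and Doyle [16]. Lemma 3 turns a bound on weighted averages into a uniform bound through Gale's equilibrium lemma [17]. A similar plan appears in oblivious routing, where the localization of electrical flows [18] yields a good mixture of electrical routings [19] and, by a recent result, a single one [20]. Those results concern one projection. Control requires a bound on all increments of a nested family of projections, with a different input for each increment.

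Section II states the model, and Section III defines distortion and the associated DP. Section IV proves the separation principle and gives two further constructions. Section V contains the lower bounds, and Section VI concludes.

## II. Model

### A. Notation and Preliminaries

We follow the notation for uncertain variables in [3], [21]. An uncertain variable $X$ is a function on a sample space, and $[[X]]$ is its range. Sums of sets are Minkowski sums. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The supremum of an empty set of costs is $0$.

Section V and the appendices use two classical facts [22].

*Auerbach's lemma:* Every finite-dimensional normed space has a basis of unit vectors in which no coefficient of a vector exceeds the norm of that vector in absolute value.

*The Kadec–Snobar theorem:* Every $d$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt d$.

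The second fact also holds for seminorms. Apply it modulo the null vectors, and lift the result to a linear map $Q'$ into the subspace. If $Q''$ is any projection onto the subspace, then $Q'+(I-Q')Q''$ is the required projection, because the added term takes only null values.

### B. Problem Formulation

An agent acts at times $t=0,\dots,T$, where $T\ge1$. The state $X_t\in\mathbb R^n$ and observation $Y_t$ obey
$$X_t=A_tX_{t-1}+B_tU_{t-1}+W_t,\qquad Y_t=C_tX_t+N_t. \tag{1}$$
We set $X_{-1}=0$ and $U_{-1}=0$, so that $W_0$ is the initial state. The action $U_t$ belongs to a nonempty subset $\mathcal U_t$ of a Euclidean space. The pair $(W_t,N_t)$ takes a value $\omega_t$ in a set $\Omega_t$, independently across time. Thus, the sample space is $\Omega:=\prod_t\Omega_t$.

The memory is $M_t:=(Y_{0:t},U_{0:t-1})$. A strategy $\boldsymbol g=(g_0,\dots,g_T)$ selects $U_t=g_t(M_t)$ using arbitrary functions $g_t$. Given arbitrary stage costs $c_t:\mathbb R^n\times\mathcal U_t\to[0,\infty]$ and a *level* $\rho>0$, we define
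$$\mathcal J_\rho(\boldsymbol g):=\sup_{\omega\in\rho\Omega}\ \max_{0\le t\le T}c_t(X_t,U_t),\qquad \mathcal J^*_\rho:=\inf_{\boldsymbol g}\mathcal J_\rho(\boldsymbol g).$$

**Problem 1.** Minimize $\mathcal J_1(\boldsymbol g)$ over all strategies.

The following assumptions hold throughout.

**Assumption 1.** Each $\Omega_t$ is nonempty, compact, convex and symmetric about the origin.

These sets may have empty interiors, so exact measurements and low-rank disturbances are allowed.

**Assumption 2.** The matrices and sets are known in advance for the whole horizon.

We require no stability, observability or controllability. The entries of the matrices and the dimensions of the actions and observations do not enter our bounds.

**Remark 1.** The terminal criterion of [3] is the case $c_t=0$ for $t<T$, and infinite costs express hard constraints. We do not treat general additive costs. If each $\mathcal U_t$ is a cone and each $c_t$ is positively homogeneous of degree one, rescaling strategies gives $\mathcal J^*_\rho=\rho\mathcal J^*_1$.

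## III. Dynamic Programs and Approximate Information States

In this section, we replace the Hausdorff errors of [3] by an enlargement of $\Omega$ and bound the resulting loss.

For a memory $m_t=(y_{0:t},u_{0:t-1})$, let $[[X_t|m_t]]_\rho$ be the set of states at time $t$ produced by those $\omega\in\rho\Omega$ which generate $y_{0:t}$ under the actions $u_{0:t-1}$. We call $m_t$ *feasible at level $\rho$* if this set is nonempty.

Consider a recursion
$$\hat\Pi_t=\phi_t(\hat\Pi_{t-1},U_{t-1},Y_t),\qquad \hat\Pi_{-1}=0,$$
together with sets of observations $\hat{\mathcal Y}_t(\hat\pi_{t-1},u_{t-1})$ and sets of states $\hat{\mathcal X}_t(\hat\pi_t)$. A memory $m_t$ determines $\hat\pi_{0:t}$. We call $m_t$ *predicted* if $y_s\in\hat{\mathcal Y}_s(\hat\pi_{s-1},u_{s-1})$ for all $s\le t$.

**Definition 1.** These data form an *approximate information state with distortion $\kappa$* if the following hold for all $t$ and $m_t$.

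1) *Sufficient to cover the system:* If $m_t$ is feasible at level $1$, then it is predicted and
$$[[X_t|m_t]]_1\subseteq\hat{\mathcal X}_t(\hat\pi_t). \tag{2}$$

2) *Realizable in the enlarged system:* If $m_t$ is predicted, then
$$\emptyset\ne\hat{\mathcal X}_t(\hat\pi_t)\subseteq[[X_t|m_t]]_\kappa. \tag{3}$$

It is *linear of dimension $k$* if $\hat\Pi_t\in\mathbb R^k$ and every $\phi_t$ is linear.

The approximate DP is
$$\hat Q_t(\hat\pi,u):=\max\Big\{\sup_{x\in\hat{\mathcal X}_t(\hat\pi)}c_t(x,u),\ \sup_{y\in\hat{\mathcal Y}_{t+1}(\hat\pi,u)}\hat V_{t+1}\big(\phi_{t+1}(\hat\pi,u,y)\big)\Big\},$$
$$\hat V_t(\hat\pi):=\inf_{u\in\mathcal U_t}\hat Q_t(\hat\pi,u),$$
where the second supremum is omitted at $t=T$. Its value is $\hat V:=\sup_{y\in\hat{\mathcal Y}_0(0,0)}\hat V_0(\phi_0(0,0,y))$.

**Theorem 1.** *Consider an approximate information state with distortion $\kappa$. For each $\epsilon>0$, the DP yields a strategy $U_t=\hat g_t(\hat\Pi_t)$ with $\mathcal J_1(\hat{\boldsymbol g})\le\hat V+\epsilon$. Furthermore,*
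$$\mathcal J_1^*\le\hat V\le\mathcal J^*_\kappa. \tag{4}$$

*Proof.* Choose $\hat g_t$ to attain each infimum within $\epsilon/(T+1)$. Along a trajectory with $\omega\in\Omega$, property 1 shows that $c_t(x_t,u_t)$ and $\hat V_{t+1}(\hat\pi_{t+1})$ are both at most $\hat V_t(\hat\pi_t)+\epsilon/(T+1)$. Thus $\mathcal J_1(\hat{\boldsymbol g})\le\hat V+\epsilon$, which also gives the first inequality in (4).

Next, fix any strategy $\boldsymbol g$. We show by backward induction that $\hat V_t(\hat\pi_t)\le\mathcal J_\kappa(\boldsymbol g)$ for every predicted $m_t$ whose actions agree with $\boldsymbol g$. Let $u=g_t(m_t)$. By (3), each $x\in\hat{\mathcal X}_t(\hat\pi_t)$ occurs together with $m_t$ under $\boldsymbol g$ for some $\omega\in\kappa\Omega$. Hence $c_t(x,u)\le\mathcal J_\kappa(\boldsymbol g)$, which settles $t=T$. For $t<T$, appending $u$ and any $y\in\hat{\mathcal Y}_{t+1}(\hat\pi_t,u)$ gives a predicted memory that agrees with $\boldsymbol g$. The induction hypothesis then bounds the second supremum in $\hat Q_t(\hat\pi_t,u)$. At $t=0$, we obtain $\hat V\le\mathcal J_\kappa(\boldsymbol g)$. ∎

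In the homogeneous case of Remark 1, the DP is therefore within a factor $\kappa$ of optimal.

## IV. The Separation Principle

In this section, we consider filters of the form
$$\bar X_t=A_t\hat X_{t-1}+B_tU_{t-1},\qquad \hat X_t=\bar X_t+L_t(Y_t-C_t\bar X_t),\qquad \hat X_{-1}=0. \tag{5}$$
The innovation $\xi_t:=Y_t-C_t\bar X_t$ and error $e_t:=X_t-\hat X_t$ satisfy
$$\xi_t=C_t(A_te_{t-1}+W_t)+N_t,\qquad e_t=A_te_{t-1}+W_t-L_t\xi_t. \tag{6}$$
They are linear in $\omega$ and unaffected by the actions. With $\mathcal I_t:=[[\xi_t]]$ and $\mathcal E_t:=[[e_t]]$, we take
$$\hat\Pi_t=\hat X_t,\qquad \hat{\mathcal Y}_t=C_t\bar x_t+\mathcal I_t,\qquad \hat{\mathcal X}_t=\hat x_t+\mathcal E_t. \tag{7}$$
Property 1 of Definition 1 holds for all gains $L_t$. The difficulty is property 2, because (7) lets the innovations vary independently across time.

**Remark 2.** A small estimation error does not imply a small distortion. Let the state be a constant in $[-1,1]$, observed at each time with noise in $[-1,1]$. The filter $\hat X_t=Y_t$ has the least possible worst-case error, namely $1$. However, $\mathcal I_t=[-2,2]$, so the observations $y_t=2(t+1)$ are predicted. The distortion is at least $T+1$.

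Our bounds use the constants
$$\ell:=\min\big\{4n,\ \sqrt{2n(1+\ln 2T)}\big\},\qquad \gamma:=(\ell+2)^2\le(4n+2)^2 .$$

We first prove three lemmas. Let $H=H_0\oplus\dots\oplus H_T$ be an orthogonal sum of finite-dimensional Euclidean spaces. Let $E_s$ be the projection onto $H_s$, and let $E_{\le t}:=\sum_{s\le t}E_s$.

**Definition 2.** Subspaces $\{0\}=\mathcal F_{-1}\subseteq\mathcal F_0\subseteq\dots\subseteq\mathcal F_T\subseteq H$ form a *chain of order $n$* if, for all $t$,

- (a) $\mathcal F_t\subseteq E_{\le t}H$;
- (b) $\dim(E_{\le t}\mathcal F_T)\le\dim\mathcal F_t+n$;
- (c) $\dim(\mathcal F_t\cap H_t)\ge\dim H_t-2n$.

Invertible block-diagonal maps preserve these properties.

**Lemma 1.** *Let $P_t$ be the orthogonal projections onto a chain of order $n$. Put $\Delta_t:=P_t-P_{t-1}$ and $b_{ts}:=\|\Delta_tE_s\|_F$. Then, for all nonnegative unit vectors $\alpha,\beta\in\mathbb R^{T+1}$,*
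$$\sum_{s<t}\beta_t\,b_{ts}\,\alpha_s\le\ell. \tag{8}$$

*Proof.* For each $m$, define
$$\Gamma_m:=(P_T-P_m)E_{\le m}=\sum_{s\le m<t}\Delta_tE_s .$$
The summands are orthogonal in the Frobenius inner product. The range of $\Gamma_m^\top$ lies in $E_{\le m}\mathcal F_T$. By (a), it is orthogonal to the subspace $\mathcal F_m$ of $E_{\le m}\mathcal F_T$. Thus, by (b), $\Gamma_m$ has rank at most $n$. Since $\|\Gamma_m\|\le1$, both its nuclear norm and $\|\Gamma_m\|_F^2$ are at most $n$.

First, we prove the bound $4n$. By continuity, we may assume that $\alpha$ and $\beta$ are positive. Partition $[0,2]$ into consecutive intervals $J_0,I_0,J_1,I_1,\dots,J_T,I_T$ with lengths $|I_s|=\alpha_s^2$ and $|J_t|=\beta_t^2$. For $\tau\in[0,2]$, let
$$a_{ts}(\tau):=\int_0^\infty\frac{\mathbb I(\tau+r\in J_t)}{\beta_t}\cdot\frac{\mathbb I(\tau-r\in I_s)}{\alpha_s}\,dr .$$
These are the inner products between two families in $L^2(0,\infty)$. Each family is orthogonal and has members of norm at most $1$. Hence the matrix $a(\tau)$ has spectral norm at most $1$. It vanishes for $\tau\in J_0$, and for $\tau\in I_m\cup J_{m+1}$ it is supported on $s\le m<t$.

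For such a $\tau$, let $Z:=\sum_{s\le m<t}a_{ts}(\tau)\Delta_tE_s/b_{ts}$, omitting the terms with $b_{ts}=0$. For all $u,v\in H$,
$$|v^\top Zu|\le\sum_{s,t}a_{ts}(\tau)\|\Delta_tv\|\,\|E_su\|\le\|v\|\,\|u\| .$$
Therefore $\sum_{s<t}a_{ts}(\tau)b_{ts}=\operatorname{tr}(\Gamma_m^\top Z)\le n$. For $s<t$, the interval $I_s$ lies to the left of $J_t$, and the change of variables $(\tau,r)\mapsto(\tau-r,\tau+r)$ gives $\int_0^2a_{ts}(\tau)\,d\tau=\alpha_s\beta_t/2$. Integrating over $\tau$ bounds the LHS of (8) by $4n$.

Next, we prove the other bound. Let $p_m:=\beta_{m+1}^2+1/T$ for $m=0,\dots,T-1$, and let $d_{st}:=\sum_{m=s}^{t-1}p_m$. Then $1/T\le d_{st}\le2$ for $s<t$, and
$$\sum_{s<t}b_{ts}^2d_{st}=\sum_mp_m\|\Gamma_m\|_F^2\le2n .$$
For each $s$, we also have
$$\sum_{t>s}\frac{\beta_t^2}{d_{st}}\le\sum_{t>s}\frac{d_{st}-d_{s,t-1}}{d_{st}}\le1+\ln2T .$$
The Cauchy–Schwarz inequality now bounds the LHS of (8) by $\sqrt{2n(1+\ln2T)}$. ∎

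**Lemma 2** (Gale [17])**.** *Let $r$ be a continuous map from the probability simplex in $\mathbb R^M$ to $\mathbb R^M$, with $\sum_i\mu_ir_i(\mu)\le c$ for all $\mu$. Then some $\mu$ satisfies $r_i(\mu)\le c$ for all $i$.*

*Proof.* Let $f_i(\mu):=\max\{r_i(\mu)-c,0\}$. By Brouwer's theorem, the map $\mu\mapsto(\mu+f(\mu))/(1+\|f(\mu)\|_1)$ has a fixed point. At this point, $f(\mu)=\|f(\mu)\|_1\mu$. If $f(\mu)\ne0$, then $r_i(\mu)>c$ on the entire support of $\mu$, which contradicts the hypothesis. ∎

A *weight* is a block-diagonal positive definite operator $\Lambda$ on $H$. It defines the inner product $u^\top\Lambda v$.

**Lemma 3.** *Let $(\mathcal F_t)$ be a chain of order $n$. Let $\Omega=\prod_s\Omega_s$, where each $\Omega_s$ is compact, convex and symmetric and spans $H_s$. There is a weight $\Lambda$ such that the $\Lambda$-orthogonal projections $P_t$ onto $\mathcal F_t$, with $\Delta_t:=P_t-P_{t-1}$, satisfy*
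$$\Delta_0\Omega+\Delta_1\Omega+\dots+\Delta_T\Omega\subseteq(\gamma-1)\,\Omega. \tag{9}$$
*The same holds, with a possibly different weight, for the $\Lambda$-orthogonal projections onto $\Lambda^{-1}\mathcal F_t$.*

*Proof.* Let $c_0:=(1+\ell)^2+\sqrt{2n}$. Since $\ell\ge\sqrt{2n}$, we have $c_0<\gamma-1$. Each $\Omega_s$ can be approximated by a symmetric polytope within a factor arbitrarily close to $1$. It therefore suffices to prove the inclusion for polytopes with every constant greater than $c_0$. Write
$$\Omega_s=\{\omega_s\in H_s:\ |\theta_i^\top\omega_s|\le1\text{ for all }i\in\mathcal A_s\},$$
where $\theta_i\in H_s$ and the finite index sets $\mathcal A_s$ are disjoint.

For a positive probability vector $\lambda$ on $\bigcup_s\mathcal A_s$, define
$$\Lambda:=\sum_i\lambda_i\theta_i\theta_i^\top,\qquad \alpha_s^2:=\sum_{i\in\mathcal A_s}\lambda_i,\qquad r_i(\lambda):=\sum_t\max_{\omega\in\Omega}|\theta_i^\top\Delta_t\omega| .$$
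The functions $r_i$ are continuous, and the LHS of (9) is contained in $(\max_ir_i)\,\Omega$. We claim that
$$\sum_i\lambda_ir_i(\lambda)\le c_0. \tag{10}$$

Put $\tilde\omega:=\Lambda^{1/2}\omega$, $\tilde\theta_i:=\Lambda^{-1/2}\theta_i$ and $\tilde P_t:=\Lambda^{1/2}P_t\Lambda^{-1/2}$. In both cases of the lemma, the $\tilde P_t$ are the orthogonal projections onto a chain of order $n$, namely $\Lambda^{\pm1/2}\mathcal F_t$. Let $\tilde\Delta_t$ and $b_{ts}$ be the corresponding quantities from Lemma 1.

We have $\|\tilde\omega_s\|\le\alpha_s$ on $\Omega$, and $\sum_{i\in\mathcal A_s}\lambda_i\tilde\theta_i\tilde\theta_i^\top=E_s$. By the Cauchy–Schwarz inequality, every linear map $Z:H_{s'}\to H_s$ satisfies
$$\sum_{i\in\mathcal A_s}\lambda_i\max_{\omega\in\Omega}|\tilde\theta_i^\top Z\tilde\omega_{s'}|\le\alpha_{s'}\sum_{i\in\mathcal A_s}\lambda_i\|Z^\top\tilde\theta_i\|\le\alpha_s\alpha_{s'}\|Z\|_F. \tag{11}$$

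To prove (10), we split $\tilde\Delta_t$ into the blocks $E_s\tilde\Delta_tE_{s'}$. By (a), these vanish unless $s,s'\le t$. Set $\bar b_{ts}:=b_{ts}$ for $s<t$, and $\bar b_{tt}:=1$. Each block equals $(\tilde\Delta_tE_s)^\top(\tilde\Delta_tE_{s'})$, so its Frobenius norm is at most $\bar b_{ts}\bar b_{ts'}$ unless $s=s'=t$. By (11) and Lemma 1, these blocks contribute at most
$$\sum_t\Big(\sum_{s\le t}\bar b_{ts}\alpha_s\Big)^2-\sum_t\alpha_t^2\le(1+\ell)^2-1 .$$

The remaining blocks are $E_t\tilde\Delta_tE_t=E_t-E_t(I-\tilde P_t)E_t$. The term $E_t$ contributes at most $\alpha_t^2$, because $|\theta_i^\top\omega|\le1$. The other term is a contraction, and it has rank at most $2n$ by (c). By (11), it contributes at most $\sqrt{2n}\,\alpha_t^2$. Adding all contributions proves (10).

Finally, fix $\eta\in(0,1)$. For any probability vector $\mu$, let $\lambda$ be the mixture of $\mu$ and the uniform vector with coefficients $1-\eta$ and $\eta$. Since $r_i\ge0$, (10) gives $\sum_i\mu_ir_i(\lambda)\le c_0/(1-\eta)$. Lemma 2 then yields a $\lambda$ with $\max_ir_i(\lambda)\le c_0/(1-\eta)$. ∎

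We now prove the main result.

**Theorem 2.** *Under Assumptions 1 and 2, there are covariance matrices for the pairs $(W_t,N_t)$, depending only on $\{A_s,C_s,\Omega_s: s=0,\dots,T\}$, for which the Kalman filter (5) with the sets (7) is an approximate information state with distortion $2\gamma\le8(2n+1)^2$. Consequently, for all $B_t$, $\mathcal U_t$ and $c_t$, the DP*
$$\hat V_t(\hat x)=\inf_{u\in\mathcal U_t}\max\Big\{\sup_{e\in\mathcal E_t}c_t(\hat x+e,u),\ \sup_{\xi\in\mathcal I_{t+1}}\hat V_{t+1}(A_{t+1}\hat x+B_{t+1}u+L_{t+1}\xi)\Big\}$$
*on $\mathbb R^n$ satisfies $\mathcal J_1^*\le\hat V\le\mathcal J^*_{2\gamma}$.*

*Proof.* Let $H_t$ be the span of $\Omega_t$. With zero actions, write $X_t=F_t\omega$ and $Y_t=G_t\omega$ for linear maps $F_t,G_t$ on $H$. Let $\mathcal F_t$ be the sum of the ranges of $G_0^\top,\dots,G_t^\top$.

We first verify Definition 2. Property (a) is causality. For $r>t$, we have $G_rE_{\le t}=C_rA_r\cdots A_{t+1}F_t$. Thus $E_{\le t}\mathcal F_T\subseteq\mathcal F_t+\operatorname{range}(F_t^\top)$, which gives (b). If $C_t^\top v=0$, then $G_t^\top v$ represents the functional $v^\top N_t$ and belongs to $\mathcal F_t\cap H_t$. The orthogonal complement of these vectors in $H_t$ is contained in $\mathbb R^n\times\operatorname{range}(C_t)$, which gives (c).

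Take $\Lambda$ and $P_t$ from the second case of Lemma 3. The kernel of $P_t$ is $\mathcal F_t^\perp=\bigcap_{s\le t}\ker G_s$. If $\omega$ were a centered Gaussian vector on $H$ with covariance $\Lambda^{-1}$, its blocks would be independent, and $P_t\omega$ would be its conditional mean given $Y_{0:t}$. The Kalman estimate for these covariances is therefore $F_tP_t\omega$ under zero actions.

We check that this estimate has the form (5), even when the covariances are singular. A vector in the range of $\Delta_t$ is annihilated by $G_0,\dots,G_{t-1}$ and fixed by $P_t$. Hence $G_t$ is injective on this range, and some $L_t$ satisfies $L_tG_t\Delta_t=F_t\Delta_t$. Since $P_{t-1}\omega$ is supported on times before $t$, we have $F_tP_{t-1}=A_tF_{t-1}P_{t-1}$ and $G_tP_{t-1}=C_tF_tP_{t-1}$. Together with $G_tP_t=G_t$, these identities show by induction that (5) produces $F_tP_t\omega$. By (6), for any actions,
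$$\xi_t=G_t\Delta_t\omega,\qquad e_t=F_t(I-P_t)\omega. \tag{12}$$

It remains to prove (3). The set $\hat{\mathcal X}_t$ is nonempty because $0\in\mathcal E_t$. Let $m_t$ be predicted and let $x\in\hat x_t+\mathcal E_t$. By (12), there are $\omega^0,\dots,\omega^t,\omega'\in\Omega$ such that the innovations of $m_t$ are $G_s\Delta_s\omega^s$ and $x-\hat x_t=F_t(I-P_t)\omega'$. Define
$$\omega:=\sum_{s\le t}\Delta_s\omega^s+(I-P_t)\omega' .$$
By (9), the sum lies in $(\gamma-1)\Omega$, and so does $P_t\omega'$. Thus $\omega\in(2\gamma-1)\Omega$.

The projections $\Delta_0,\dots,\Delta_t,I-P_t$ annihilate one another. By (12), $\omega$ produces exactly the innovations of $m_t$ and the error $x-\hat x_t$. Under the actions of $m_t$, induction in (5) shows that it also produces the observations and estimates of $m_t$. Hence $x\in[[X_t|m_t]]_{2\gamma-1}$. The last assertion follows from Theorem 1. ∎

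### A. Linear Control Laws

Theorem 2 reduces Problem 1 to a perfectly observed problem. For norm costs, a second use of Lemma 3, with time reversed, replaces the remaining DP by a linear-quadratic regulator.

**Theorem 3.** *In addition to Assumptions 1 and 2, suppose that the actions are unconstrained and that each $c_t$ is a norm of $z_t=(x_t,u_t)$. There are positive definite matrices $\Theta_t$, depending only on $\{A_s,B_s,c_s: s=0,\dots,T\}$, with the following property. If $K_t$ are the optimal regulator gains for the cost $\sum_tz_t^\top\Theta_tz_t$, and $\hat X_t$ is the estimate from Theorem 2, then the strategy $U_t=K_t\hat X_t$ satisfies*
$$\mathcal J_1(\boldsymbol g^{\rm LQG})\le\gamma^2\mathcal J_1^*\le(4n+2)^4\,\mathcal J_1^* .$$
*If $Y_t=X_t$ for all $t$, the strategy $U_t=K_tX_t$ has cost at most $\gamma\mathcal J_1^*$.*

*Proof.* Let $\mathcal Z$ be the product of the unit balls of the $c_t$. Let $\mathcal C_t$ be the space of trajectories $z=(z_0,\dots,z_T)$ of (1) with zero disturbances and zero actions before time $t$. Set $\mathcal C_{T+1}=\{0\}$.

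In reversed time, these spaces form a chain of order $n$. Property (a) is clear. The restriction of a member of $\mathcal C_0$ to times $t,\dots,T$ is determined by $x_t$ modulo $\mathcal C_t$, which gives (b). For (c), $\mathcal C_t$ contains every trajectory whose only nonzero entry is $z_t=(0,u)$ with $B_{t+1}u=0$, where $B_{T+1}:=0$.

Lemma 3 gives a weight $\Theta$ and $\Theta$-orthogonal projections $R_t$ onto $\mathcal C_t$. With $D_t:=R_t-R_{t+1}$, they satisfy
$$\textstyle\sum_tD_t\mathcal Z\subseteq(\gamma-1)\mathcal Z. \tag{13}$$

Let $\Phi w$ be the trajectory under $u_t=K_tx_t$ and the disturbance sequence $w$. Let $w^{(t)}$ be $w$ with all entries after time $t$ set to zero. The response to a single disturbance at time $s$ has the least $\Theta$-norm in its coset modulo $\mathcal C_s$, so it is $\Theta$-orthogonal to $\mathcal C_s$. Therefore $D_t\Phi w^{(t)}=0$.

Suppose that $z^{(0)},\dots,z^{(T)}\in a\mathcal Z$ are trajectories with disturbances $w^{(0)},\dots,w^{(T)}$, and that each $z^{(t)}$ agrees with $z^{(T)}$ through time $t$. Then $v^{(t)}:=z^{(t)}-\Phi w^{(t)}$ belongs to $\mathcal C_0$, and $v^{(T)}-v^{(t)}$ belongs to $\mathcal C_{t+1}$. It follows that $D_tv^{(T)}=D_tv^{(t)}=D_tz^{(t)}$. Summing over $t$ and using (13), we obtain
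$$\Phi w=z^{(T)}-\sum_tD_tz^{(t)}\in\gamma a\,\mathcal Z. \tag{14}$$

If $Y_t=X_t$, let $z^{(t)}$ be the trajectory of any strategy $\boldsymbol g$ under $w^{(t)}$. Then (14), with $a=\mathcal J_1(\boldsymbol g)$, proves the last assertion.

In general, fix $\omega\in\Omega$ and put $w_t:=L_t\xi_t(\omega)$. Under the LQG strategy, the sequence $(\hat X_t,U_t)$ equals $\Phi w$. Take any strategy $\boldsymbol g$, and let $z^{(t)}$ be the sequence $(\hat X_s,U_s)$ that it generates under $P_t\omega$. By (12), this is a trajectory with disturbance $w^{(t)}$, and it agrees with $z^{(T)}$ through time $t$.

For each $s$, the sample point $P_sP_t\omega\in(\gamma-1)\Omega$ has the same innovations through time $s$ as $P_t\omega$, and it has zero error at time $s$. Under $\boldsymbol g$, it therefore produces $z^{(t)}_s$ as its true state and action. Thus (14) applies with $a=\mathcal J_{\gamma-1}(\boldsymbol g)$. Taking the infimum over $\boldsymbol g$ and using Remark 1, we find that the LQG strategy satisfies
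$$c_t(\hat X_t,U_t)\le\gamma(\gamma-1)\mathcal J_1^* .$$

Finally, the points $\pm(I-P_t)\omega/\gamma$ belong to $\Omega$. Under any strategy, they give the same observations and actions through time $t$, and states that differ by $2e_t/\gamma$. Hence $c_t(e_t,0)\le\gamma\mathcal J_1^*$. Adding the two bounds gives $c_t(X_t,U_t)\le\gamma^2\mathcal J^*_1$. ∎

### B. Examples

We give two further approximate information states.

*1) Quantized Estimates:* Replace $\hat X_t$ in (5) by a nearby grid point after every update. Suppose that each rounding error $q_t$ satisfies $\delta_t:=(q_t,-C_tq_t)\in\Omega_t$. This holds for a fine enough grid whenever $\Omega_t$ has nonempty interior.

Direct substitution shows that the innovations and errors now obey (6) driven by $\omega-\delta\in2\Omega$. Hence property 1 holds with $2\mathcal I_t$ and $2\mathcal E_t$ in (7). A predicted memory $m_t$ determines $\delta_{0:t}$. For the gains of Theorem 2, the proof of that theorem realizes its innovations and any error in $2\mathcal E_t$ by some $\omega''\in2(2\gamma-1)\Omega$. By induction on time, $\omega''+\delta$ reproduces the memory and the error. The distortion is thus at most $4\gamma$, and rounding errors do not accumulate.

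With bounded action sets, this information state takes finitely many values on predicted memories. Each value is one grid point, whereas each value of the quantized range in [3] is a set of grid points.

*2) Dyadic Summaries:* A better dependence on $n$ is possible if we accept logarithmic dependence on $T$. Let $h:=\lceil\log_2(T+1)\rceil$. There is a linear approximate information state of dimension $(4h+5)n$ with distortion $1+2(h+1)\sqrt{2n}$. Its construction needs no fixed point and is given in Appendix A (Theorem 4).

## V. Lower Bounds

In this section, we show that the dependence on $n$ cannot be removed. Part (b) below limits the performance of any strategy based on a linear summary. The other parts concern distortion as defined in Definition 1.

**Theorem 5.** *Let $k\ge1$. Each statement below holds for some system satisfying Assumptions 1 and 2.*

- *(a) For any $n\ge2$ and $T=n-1$, every filter (5) with the sets (7) has distortion at least $n$.*
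- *(b) For any $n\ge1$, there are costs with $\mathcal J_\rho^*\le3\rho$ for all $\rho$, such that every strategy that uses only $k$ linear functions of $Y_0$ to select $U_0$ has $\mathcal J_1\ge\sqrt{n/(8\ln 2kn)}$. Hence every linear approximate information state of dimension $k$ has distortion at least $\frac19\sqrt{n/\ln 2kn}$.*
- *(c) For any $n\ge2$ and a horizon depending on $n$ and $k$, every linear approximate information state of dimension $k$ has distortion at least $n/2$.*
- *(d) For any integer $h\ge2$ and some $n\le5h^4\ln(k+1)$, every approximate information state with at most $2^k$ values at each time has distortion at least $h/3$. Here all $\Omega_t$ have nonempty interior.*

Thus, for polynomial horizons, Theorem 2 is optimal up to a logarithmic factor among filters of the form (5), (7). The dyadic construction is optimal up to logarithmic factors among linear summaries of polynomial dimension.

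*Proof.* (a) Let the state be a constant in the unit ball of $\ell_1^n$, and let $Y_t$ be its $(t+1)$-th coordinate, without noise. The corresponding coordinate vector and its negative give zero observations before time $t$, so $\pm1\in\mathcal I_t$. By choosing these signs in order, we obtain a predicted memory with $|y_t|\ge1$ for all $t$. It is infeasible at every level below $n$.

(b) Let $S$ be a matrix with $k$ rows. Take an Auerbach basis of its row space for the $\ell_1$ norm, and let $\mu_i$ be the sum of the absolute values of the $i$-th entries of the basis vectors. Every $\varphi$ in the row space then satisfies
$$|\varphi_i|\le\mu_i\|\varphi\|_1,\qquad\text{where }\textstyle\sum_i\mu_i\le k. \tag{15}$$
By the Hahn–Banach theorem,
$$|\varphi^\top y|\le\epsilon\|\varphi\|_1\text{ for all such }\varphi\quad\Longrightarrow\quad Sy=S\nu\text{ for some }\|\nu\|_\infty\le\epsilon. \tag{16}$$

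Consider $\|X_0\|\le\sqrt n$ and $Y_0=CX_0+N_0$ with $\|N_0\|_\infty\le1$, where the rows $\theta_i^\top$ of $C$ form a $\frac12$-net of the unit sphere. Let $\mathcal U_0=\mathbb R^n$ and $c_0(x,u)=\|x-u\|$, and let all later costs vanish. Since $\|Cx\|_\infty\ge\frac78\|x\|$, selecting any consistent state as the action gives $\mathcal J^*_\rho\le3\rho$.

Now suppose that $U_0$ depends only on $SY_0$. Put $\epsilon:=\sqrt{2\ln(2kn)/n}$, and draw $x$ with independent uniform entries $\pm1/\sqrt n$. By Hoeffding's inequality, the expectation of $\sum_i\mu_i\mathbb I(|\theta_i^\top x|>\epsilon)$ is at most $2ke^{-n\epsilon^2/2}=1/n\le\epsilon$. By (15), some unit vector $x$ therefore satisfies $|\varphi^\top Cx|\le2\epsilon\|\varphi\|_1$ throughout the row space. By (16), both states $\pm x/(2\epsilon)$ are consistent with $SY_0=0$. The cost is at least $1/(2\epsilon)$, and the bound on distortion follows from Theorem 1.

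Parts (c) and (d) are proved in Appendix B. ∎

## VI. Conclusion

We proved an approximate separation principle for known linear systems with symmetric convex uncertainty, under a terminal or maximum stage cost. A Kalman estimate can replace the conditional range in the DP at the price of an $O(n^2)$ enlargement of the uncertainty, uniformly in the horizon. For norm costs and unconstrained actions, an LQG controller is within a factor $O(n^4)$ of every nonlinear strategy.

Three questions remain. The best horizon-independent distortion for linear summaries is determined only between the orders $n$ and $n^2$. We have no polynomial-time method for the weights in Lemma 3. General additive costs need another argument, because errors in the sets $\mathcal E_t$ at different times need not be jointly realizable.

## Appendix A - Derivation of the Dyadic Approximate Information State

In this appendix, we construct the second example of Subsection IV-B. The use of dyadic blocks is familiar from dynamic data structures [23].

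**Theorem 4.** *Under Assumptions 1 and 2, with $h=\lceil\log_2(T+1)\rceil$, there is a linear approximate information state of dimension $(4h+5)n$ and distortion $1+2(h+1)\sqrt{2n}$.*

*Proof.* We use $n$ coordinates to store the response of the state to the actions. After subtracting its effect from the states and observations, we may assume that the actions are zero. Put $c:=\sqrt{2n}$.

A *block of height $j$* is an interval $\{i2^j,\dots,(i+1)2^j-1\}$ contained in $\{0,\dots,T\}$. A *segment* on a block $I=\{a,\dots,b\}$ is a tuple $z=(x_{a-1},\omega_a,\dots,\omega_b)$ with $x_{a-1}\in\mathbb R^n$ and $\omega_s\in\operatorname{span}\Omega_s$. It has observations $G_Iz$ and endpoints $F_Iz=(x_{a-1},x_b)$. Its *size* is the seminorm
$$|z|:=\min\{\rho\ge0:\omega_s\in\rho\Omega_s\text{ for all }s\in I\}.$$

In the quotient by $\ker G_I\cap\ker F_I$, the image of $\ker G_I$ has dimension at most $2n$. The Kadec–Snobar theorem gives a projection $Q$ onto it of norm at most $c$. The map $F_I-F_IQ$ vanishes on $\ker G_I$, so it equals $S_IG_I$ for some matrix $S_I$. Thus, for each segment $z$, there is a segment $z^\circ$ with
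$$G_Iz^\circ=0,\qquad F_Iz^\circ=F_Iz-S_IG_Iz,\qquad |z^\circ|\le c|z|. \tag{17}$$

Write $\zeta_I:=S_Iy_I=\sum_{s\in I}S_{I,s}y_s$. At time $t$, we store the partial sum through time $t$ for every block of height $j$ that meets $\{t-2^j,\dots,t\}$. There are at most two such blocks at each height. The update is linear, and the total dimension is at most $n+4n(h+1)$. Let $\hat{\mathcal Y}_t$ be the range of $Y_t$ given $\hat\pi_{t-1}$, and let $\hat{\mathcal X}_t$ be the range of $X_t$ given $\hat\pi_t$, both over $\Omega$. Property 1 holds by construction.

Fix a predicted memory. For each of its times $t$, some $\omega^t\in\Omega$ reproduces $(\hat\pi_{t-1},y_t)$ and hence $\hat\pi_t$. In particular, $\hat{\mathcal X}_t(\hat\pi_t)\ne\emptyset$.

We claim that each completed block $I$ of height $j$ has a segment with observations $y_I$, endpoints $\zeta_I$ and size at most $1+(2j+1)c$. The claim for $I$ implies the following *replacement rule*. If $|z|\le1$ and $S_IG_Iz=\zeta_I$, then adding $z^\circ$ to the claimed segment gives a segment with observations $y_I$, the endpoints of $z$, and size at most $1+(2j+2)c$.

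We prove the claim by induction on $j$. Let $I$ end at time $t$, and let $z$ be the segment of $\omega^t$ on $I$. If $j=0$, take $z-z^\circ$. If $j>0$, the sums for $I$ and for both of its halves are stored in $\hat\pi_t$, so $z$ reproduces all three. Apply the replacement rule to each half of $z$ and concatenate the results. This gives a segment with observations $y_I$, the endpoints of $z$, and size at most $1+2jc$. Subtracting $z^\circ$ proves the claim.

Finally, let $x\in\hat{\mathcal X}_t(\hat\pi_t)$, and take $\omega\in\Omega$ that produces $\hat\pi_t$ and $x$. The binary expansion of $t+1$ partitions $\{0,\dots,t\}$ into completed blocks whose sums are all stored in $\hat\pi_t$. Apply the replacement rule to $\omega$ on each block and concatenate. The resulting trajectory has observations $y_{0:t}$, ends at $x$, and has size at most $1+2(h+1)c$. This proves (3). ∎

## Appendix B - Derivation of the Lower Bounds for Long Horizons

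In this appendix, we prove parts (c) and (d) of Theorem 5 using one family of systems without actions.

Take a complete $b$-ary tree of depth $h\ge2$, with a unit vector $\theta_i\in\mathbb R^d$ for each leaf $i$. The state consists of registers $x^1,\dots,x^h\in\mathbb R^d$, so $n=hd$. We put $x^0:=0$. Time follows a depth-first traversal, with two steps for each node other than the root.

- On *entry* to a node of depth $j$, register $j$ is overwritten by a disturbance of norm at most $h$, and the other registers are unchanged. At a leaf $i$, the agent observes $\theta_i^\top x^h$ with noise in $[-2,2]$. At other nodes, nothing is observed.
- On *exit* from a node of depth $j$, the state is unchanged and the agent observes $x^j-x^{j-1}$.

We use only memories in which the entry observations at all leaves are zero. Such a memory labels each node $v$ by its exit observation $a_v$. The labels telescope along each path from the root. Hence feasibility of a complete labeling at level $\kappa$ requires
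$$\Big|\theta_i^\top\sum_{v\text{ on the path to }i}a_v\Big|\le2\kappa\quad\text{for every leaf }i. \tag{18}$$
Conversely, labels of norm at most $1$ that satisfy (18) with $\kappa=1$ are feasible at level $1$.

*Proof of Theorem 5(c).* Take $d=1$, $\theta_i=1$, $h=n$ and $b=kn$. For a node $v$, let $\omega^v$ have disturbance $1$ on entry to $v$ and to each of its descendants, noise $-1$ at the leaves of this subtree, and all other entries zero. Then $\omega^v\in\frac12\Omega$, and its only nonzero observation is $a_v=1$.

Consider the children of one node. For each child $v$, let $s_v\in\mathbb R^k$ be the information state under $\omega^v$ at the exit of the last child. Apply (15) and (16) to the matrix with columns $s_v$. Some child $v$ has $\mu_v\le1/n$, so $s_v=\sum_{v'}\nu_{v'}s_{v'}$ with $\|\nu\|_\infty\le1/n$. The vectors $\omega^{v'}$ have disjoint supports, and therefore
$$\bar\omega^v:=\sum_{v'}\nu_{v'}\omega^{v'}\in\tfrac1{2n}\Omega .$$
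After the exit of the last child, $\bar\omega^v$ and $\omega^v$ produce the same pair $(\hat\pi_{t-1},y_t)$ at every step.

Starting from the root, select such children $v_1,\dots,v_n$ along a path. Consider the memory generated by $\sum_j\omega^{v_j}$, and fix a step $t$. If $t$ precedes the exit of $v_j$, replace $\omega^{v_j}$ by $0$. If $t$ follows the exit of the last child of the parent of $v_j$, replace $\omega^{v_j}$ by $\bar\omega^{v_j}$. By linearity, these replacements preserve $(\hat\pi_{t-1},y_t)$.

At most one term is left unreplaced, so the new sum lies in $(\frac12+n\cdot\frac1{2n})\Omega=\Omega$. By property 1, $y_t\in\hat{\mathcal Y}_t$. The memory is therefore predicted. All $n$ labels on the selected path equal $1$, so (3) and (18) give $\kappa\ge n/2$. ∎

*Proof of Theorem 5(d).* Take $b=k+1$ and $d=\lceil4h^3\ln b\rceil$, so that $n\le5h^4\ln(k+1)$. We can choose the vectors so that $|\theta_i^\top\theta_{i'}|\le1/h$ for $i\ne i'$. Indeed, with independent uniform entries $\pm1/\sqrt d$, each of the fewer than $b^{2h}/2$ pairs fails with probability at most $2e^{-d/(2h^2)}\le2b^{-2h}$.

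To obtain nonempty interiors, add a Euclidean ball of radius $\eta:=1/(2h(T+1))$ to each $\Omega_t$. At level $\kappa$, a label differs by at most $(2T+1)\kappa\eta$ from the corresponding difference of registers at the entry to any leaf in its subtree. The bound on leaf noise becomes $(2+\eta)\kappa$. Hence (18) remains necessary with $3\kappa$ in place of $2\kappa$.

Call a partial labeling *proper* if each label is $0$ or some $\theta_i$, and no $\theta_i$ is used twice. When completed by zeros, it satisfies (18) with $\kappa=1$. Thus every proper memory is predicted.

We prove the following claim by induction from the leaves to the root. Let a proper memory end with the entry to $v$, or be empty if $v$ is the root. Suppose that it uses no vector belonging to a leaf in the subtree of $v$. Then there are a leaf $i$ in this subtree and two labelings $a,a'$ of the strict descendants of $v$ such that:

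1. $a$ is proper, uses only vectors of leaves in this subtree, and does not use $\theta_i$;
2. $a'$ assigns $\theta_i$ to every strict descendant of $v$ on the path to $i$;
3. both labelings extend the memory to predicted memories with the same final information state.

For a leaf, take $i=v$ and empty labelings. Otherwise, let $v_1,\dots,v_b$ be the children of $v$. For each $\sigma\in\{0,1\}^b$, we construct a proper labeling $a^\sigma$ by visiting the children in order. At $v_j$, apply the induction hypothesis to the memory constructed so far, with one fixed choice for each memory, to obtain $(i_j,a_j,a_j')$. Use $a_j$ below $v_j$, and label $v_j$ by $\sigma_j\theta_{i_j}$.

Since $2^b>2^k$, two strings $\sigma\ne\sigma'$ lead to the same information state. Let $j$ be their first difference, with $\sigma_j=0$ and $\sigma'_j=1$. Both constructions use the same $(i_j,a_j,a'_j)$. Set $i=i_j$ and $a=a^\sigma$. Obtain $a'$ from $a^{\sigma'}$ by replacing $a_j$ with $a'_j$. This replacement is predicted and leaves the information state before the exit of $v_j$ unchanged, so all later steps remain predicted. The three properties follow.

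At the root, the claim gives a predicted memory with $h$ labels $\theta_i$ on the path to the leaf $i$. By (3) and the modified form of (18), $h\le3\kappa$. ∎
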